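# The Sample Complexity of Certifying Lower Bounds for the MMSE

Claude

*Autonomous unpublished manuscript*

***Abstract*—A data-driven lower bound for the minimum mean-square error (MMSE) in estimating a sensitive bit S from a noisy release Y of features T is a privacy certificate. We determine how many samples such a certificate requires when the data distribution is arbitrary. For an auditor who observes T, we characterize this number for every mechanism through channel coding. In particular, a memoryless mechanism of total capacity 𝖢 requires exp((2/3+o(1))𝖢) samples. For an auditor who observes only Y, we find the exact exponent under Gaussian post-processing in the large noise regime: certifying that the MMSE exceeds 1−ε requires exp((1+o(1))(√C+√log(1/ε))²) samples, where C is half the total signal-to-noise ratio and ε ≥ exp(−C). A softmax network attains this exponent. Thus, neural network-based estimation is optimal among audits of the release, while access to T reduces the sample size to its 2/3 power.**

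## I. Introduction

Diaz, Kairouz, Liao and Sankar [1] proposed to audit a model by training a two-layer neural network to predict a sensitive attribute. The training loss, minus a correction involving a Barron constant, is a lower bound for the MMSE. For scalar features, they controlled this constant by adding Gaussian noise. Later work treated vector features [2] and linear auditors under specific distribution models [3]. These results concern particular auditors. They leave open how much data *any* auditor needs to rule out all adversaries, and whether training a network is the right way to use that data.

In this work, we address both questions. For Gaussian post-processing with total capacity $\mathsf C$, our results give the following sample sizes at a small fixed leakage level, to first order in the exponent.

| Auditor observes | Large noise | Small noise |
|---|---|---|
| the features before noise | $e^{2\mathsf C/3}$ | $e^{2\mathsf C/3}$ |
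| only the release | $e^{\mathsf C}$ | $e^{2\mathsf C/3}$ |

The first row follows from a non-asymptotic characterization valid for every mechanism. The entry $e^{\mathsf C}$ extends to exponentially small leakage levels, and a neural network attains it.

For a noiseless release on $M$ letters, the problem is closeness testing, whose sample complexity is of order $M^{2/3}$ [4], [5]. Goldfeld *et al.* [6] showed that entropy estimation under Gaussian convolution requires exponentially many samples by embedding a discrete problem in a channel code. We use that idea in the converse part of Theorem 1. Romanov, Bendory and Ordentlich [7] related capacity to the recovery of the centers of a random Gaussian mixture. To the best of our knowledge, the sample complexity exponent of certification through a noisy mechanism was not known under either form of access. Our proofs also borrow greedy code construction [8], channel simulation by rejection sampling [9], soft covering [10], a deviation argument for convex functions [11], the truncated second moment method [12], and moment matching [13].

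Section II formalizes the problem. Section III treats auditors who observe the features. Section IV analyzes a neural network auditor of the release, and Section V proves its optimality. Section VI lists what remains open.

## II. Problem Setting and Preliminaries

### A. MMSE and Probability of Error

Let $S\in\{\pm1\}$ and let $T$ take values in a set $\mathcal T$. A known *mechanism* produces $Y$ from $T$ according to a jointly measurable density $W_t(y)$ with respect to a σ-finite measure. With $\eta(Y)=\mathbb E[S|Y]$, we define

$$\mathcal L_1(S|Y):=\mathbb E|\eta(Y)|=1-2P_{\rm error}(S|Y),$$
$$\mathcal L_2(S|Y):=\mathbb E\,\eta(Y)^2=1-\mathrm{mmse}(S|Y).$$

Observe that $\mathcal L_1^2\le\mathcal L_2\le\mathcal L_1$. Also, if $f(dt):=\mathbb E[S;T\in dt]$, then $\mathcal L_1=\|\int W_t\,f(dt)\|_1$. All logarithms are natural.

### B. White-Box and Black-Box Audits

An *$(\mathcal L_p,\varepsilon)$-audit* is a randomized test on $n$ i.i.d. samples that

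- rejects with probability at least $2/3$ under every law of $(S,T)$ with $\mathcal L_p(S|Y)\ge\varepsilon$;
- accepts with probability at least $2/3$ whenever $S$ is uniform and independent of $T$.

A *white-box* audit observes $(S_i,T_i)$, while a *black-box* audit observes $(S_i,Y_i)$. We denote the smallest possible sample sizes by $n^{\rm w}_p(\varepsilon)$ and $n^{\rm b}_p(\varepsilon)$. As in [1], computation is unrestricted. Clearly $n_p^{\rm w}\le n_p^{\rm b}$ and, under either form of access,

$$n_1(\sqrt\varepsilon)\le n_2(\varepsilon)\le n_1(\varepsilon).\tag{1}$$

Any distribution-free lower confidence bound for the MMSE that exceeds $1-\varepsilon$ in the independent case yields an audit. Hence, our converses apply to all such bounds.

### C. Additive Gaussian Post-Processing

For the *Gaussian mechanism*, $\mathcal T$ is the ball of radius $r$ in $\mathbb R^d$ and $Y=T+\sigma Z$ with $Z\sim\mathcal N(0,I_d)$. We let

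$$C:=\frac{r^2}{2\sigma^2},\qquad b:=\log\frac1\varepsilon,$$

and rescale so that $\sigma=1$. The total capacity is $\frac d2\log(1+2C/d)$. It equals $(1+o(1))C$ when $C=o(d)$, which we call the *large noise regime*. Since Gaussian convolution is injective, the second requirement of an audit applies exactly when $\mathrm{mmse}(S|Y)=1$.

### D. Known Results

Let $D(M,\varepsilon):=M^{2/3}\varepsilon^{-4/3}+M^{1/2}\varepsilon^{-2}$.

**Proposition 1** ([5])**.** *For the identity mechanism on $M$ letters, $n_1(\varepsilon)=O(D(M,\varepsilon))$. If $\varepsilon$ is below a numeric constant $c_0$, then $n_1(\varepsilon)=\Omega(D(M,\varepsilon))$.*

In [5], this is stated for testing whether two distributions are equal or $\varepsilon$-far in total variation. That problem reduces to ours by letting $S$ select the distribution. Conversely, ours compares the laws of $(S,T)$ and $(-S,T)$. For bounded $M$, the lower bound is that of testing a coin.

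We also use three standard inequalities.

- *Khintchine–Kahane* [14]: if $X$ is the norm of a sum of vectors with independent uniform signs, then $\mathbb EX^2\le2(\mathbb EX)^2$.
- *Finner* [15]: if $F_i\ge0$ are functions of independent variables and each variable enters at most $k$ of them, then $\mathbb E\prod_iF_i\le\prod_i\|F_i\|_k$.
- *Bonami* [16]: for uniform $x\in\{\pm1\}^d$, $x_I:=\prod_{a\in I}x_a$ and $k\ge2$, we have $\|\sum_Ic_Ix_I\|_k^2\le\sum_I(k-1)^{|I|}c_I^2$.

## III. A General Bound for White-Box Audits

The largest probability of correct decoding of a code with $M$ equiprobable messages is

$$P_c(M):=\sup_{t_1,\dots,t_M}\frac1M\int\max_jW_{t_j}.$$

It is non-increasing in $M$, and $P_c(1)=1$. We define

$$\Psi(\varepsilon):=\sup\{D(M,\varepsilon/P_c(M)):\ P_c(M)\ge\varepsilon\}.$$

The next theorem shows that $\Psi$ governs white-box auditing for every mechanism and every leakage level.

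**Theorem 1.** *There is a numeric constant $A$ such that, for every mechanism and every $\varepsilon\le1/A$,*

$$\frac1A\Psi(A\varepsilon)\le n_1^{\rm w}(\varepsilon)\le A\,\Psi(\varepsilon/4)\log^3\Psi(\varepsilon/4).\tag{2}$$

*Proof.* For the upper bound, we may assume that $\Psi(\varepsilon/4)<\infty$. We split the mechanism into layers and simulate each layer on a small alphabet.

Let $g_0=0$. Given $g_M$, let $\gamma_M:=\sup_t\int(W_t-g_M)_+$, choose $t_{M+1}$ attaining at least half of this supremum, and set $g_{M+1}:=\max(g_M,W_{t_{M+1}})$. Since $\gamma_M$ is non-increasing,

$$M\gamma_M/2\le\int g_M\le MP_c(M).\tag{3}$$

Let $K$ be the least integer with $P_c(2^K)<\varepsilon/4$. Then $K=O(\log\Psi(\varepsilon/4))$. For $0\le k\le K$, let $m_k:=\max(1,2^{k-1})$, $p_k:=P_c(m_k)\ge\varepsilon/4$ and

$$V^k_t:=\frac{\min(W_t,g_{2^k})-\min(W_t,g_{\lfloor2^{k-1}\rfloor})}{2p_k}.$$

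By (3), $V^k_t$ has mass at most one. It is dominated by $g_{2^k}/(2p_k)$, whose mass is at most $m_k$. Moreover, $W_t-\sum_k2p_kV_t^k$ is non-negative with mass less than $\varepsilon/2$. Thus, if $\mathcal L_1(S|Y)\ge\varepsilon$, then for some $k$,

$$\Big\|\int V_t^k\,f(dt)\Big\|_1\ge4\varepsilon_k,\qquad\varepsilon_k:=\frac{\varepsilon}{16(K+1)p_k}.\tag{4}$$

Complete $V_t^k$ to a probability density $V_t$ by adding an erasure symbol. It is dominated by a function $G$, independent of $t$, of mass $\mu\le m_k+1$. Let $\omega=(Y_j,U_j)_{j\ge1}$ consist of independent variables with $Y_j\sim G/\mu$ and $U_j$ uniform on $[0,1]$. Let $J(t)$ be the first $j$ such that $U_jG(Y_j)\le V_t(Y_j)$.

For every $t$, the index $J(t)$ is geometric with mean $\mu$ and is independent of $Y_{J(t)}\sim V_t$. Hence, the event $J(T)\le m_k+1$ has probability at least $1/2$ and is independent of $(S,Y_{J(T)})$. On this event, $Y_{J(T)}$ is determined by $\omega$ and $J_\omega:=\min(J(T),m_k+2)$. Therefore, (4) implies that $\mathbb E_\omega\mathcal L_1(S|J_\omega)\ge2\varepsilon_k$, and so

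$$\mathbb P_\omega\big(\mathcal L_1(S|J_\omega)\ge\varepsilon_k\big)\ge\varepsilon_k.$$

For each $k$, the auditor draws $\lceil3/\varepsilon_k\rceil$ copies of $\omega$ and applies Proposition 1 to each $(S,J_\omega)$ at level $\varepsilon_k$. It rejects if any test rejects. If $S$ is uniform and independent of $T$, it is also independent of every $J_\omega$. There are $O(K^2/\varepsilon)$ tests, and all of them can use the same data. After amplification by majority vote, they are simultaneously correct with probability $0.9$ given

$$O\big(\log(K/\varepsilon)\big)\max_kD(m_k+2,\varepsilon_k)$$

samples. The maximum is $O(K^2\Psi(\varepsilon/4))$, and $\Psi(\varepsilon/4)\ge\varepsilon^{-2}$. This proves the upper bound.

For the lower bound, fix $M$ with $p:=P_c(M)\ge A\varepsilon$. Take codewords $t_j$ and disjoint decoding sets $E_j$ whose success probabilities $u_1\ge\dots\ge u_M$ have average at least $p/2$. Since $\sum_{m\le M}m^{-1/2}<2\sqrt M$, some $m$ satisfies

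$$u:=u_m\ge\frac p4\sqrt{M/m}.\tag{5}$$

Given a pair $(S,J)$ with $J\in\{1,\dots,m\}$, draw uniform signs $\theta_j$ and feed $(\theta_JS,t_J)$ to a white-box audit. This map preserves the case where $S$ is uniform and independent. With $f_j:=\mathbb E[S;J=j]$, the resulting leakage is $X=\|\sum_j\theta_jf_jW_{t_j}\|_1$. Integrating against $\sum_j\theta_j\,\mathrm{sgn}(f_j)\mathbb 1_{E_j}$ gives $\mathbb EX\ge u\,\mathcal L_1(S|J)$.

If $\mathcal L_1(S|J)\ge2\varepsilon/u$, the Khintchine–Kahane and Paley–Zygmund inequalities yield $\mathbb P(X\ge\varepsilon)\ge1/8$. By amplifying the audit and trying a constant number of sign patterns, we audit the identity mechanism on $m$ letters at level $2\varepsilon/u$ with $O(n_1^{\rm w}(\varepsilon))$ samples. This level is at most $8/A\le c_0$ for large $A$. Proposition 1 and (5) then give

$$n_1^{\rm w}(\varepsilon)=\Omega\big(D(m,2\varepsilon/u)\big)=\Omega\big(D(M,\varepsilon/p)\big).\qquad\square$$

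We say that a sequence of mechanisms has *total capacity* $\mathsf C\to\infty$ if $P_c(\lceil e^{R\mathsf C}\rceil)$ tends to one for $R<1$ and to zero for $R>1$. By the coding theorem and its strong converse [17], this covers $d$ uses of any discrete memoryless channel of positive capacity. It also covers the Gaussian mechanism with $C/d$ fixed. The next corollary is immediate from (1) and (2).

**Corollary 1.** *For mechanisms of total capacity $\mathsf C$, $p\in\{1,2\}$ and every sufficiently small fixed $\varepsilon$,*

$$\log n_p^{\rm w}(\varepsilon)=(2/3+o(1))\,\mathsf C.$$

In the large noise regime, the dependence on $\varepsilon$ can be made explicit.

**Corollary 2.** *Consider the Gaussian mechanism with $C\to\infty$ and $C=o(d)$. Uniformly over $\varepsilon$ below a numeric constant,*

$$\log n_1^{\rm w}(\varepsilon)=(1+o(1))\begin{cases}\frac23(\sqrt C+\sqrt b)^2,&b\le C,\\[2pt] \frac23C+2b,&b\ge C.\end{cases}\tag{6}$$

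*Proof.* Write $\sqrt{\log M}=\sqrt C+x$, and let $\varphi$ be the standard Gaussian density. For $v\ge0$, the set where $W_t>e^{C+rv}\varphi$ has $W_t$-probability at most $e^{-v^2/2}$. Hence $P_c(M)\le e^{C+rv}/M+e^{-v^2/2}$. Taking $v=\sqrt2x$ gives $P_c(M)\le2e^{-x^2}$ for $x\ge0$.

Conversely, let $\log M=O(C)$. Random points of $\{\pm r/\sqrt d\}^d$ provide $M$ codewords with pairwise inner products at most $\vartheta r^2$ in absolute value, where $\vartheta\to0$. Decode to the codeword most correlated with $Y$, and let

$$\theta:=\max\Big\{r,\ \frac{\sqrt{2\log 2M}+1}{1-\vartheta}\Big\}.$$

Suppose that $t_j$ is sent and $t_j\cdot Y/r\in(\theta,\theta+1]$. A union bound shows that all other $t_i\cdot Y/r$ are at most $\theta$ with conditional probability at least $1/2$. Thus $P_c(M)\ge e^{-x_+^2-o(C)}$. Also, $P_c(M)\ge1/6$ eventually if $\limsup(\log M)/C<1$.

By Theorem 1, it remains to maximize over $0\le x\le\sqrt b$ the larger of

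$$\tfrac23(\sqrt C+x)^2+\tfrac43(b-x^2)\quad\text{and}\quad\tfrac12(\sqrt C+x)^2+2(b-x^2).$$

The first expression increases up to $x=\sqrt C$, where it equals $\frac43(C+b)$. The second peaks at $x=\sqrt C/3$, where it equals $\frac23C+2b$. The overall maximum is therefore attained at $x=\sqrt b$ if $b\le C$, and at $x=\sqrt C/3$ otherwise. $\square$

## IV. Neural Network-based Black-Box Audits

For the remainder of the paper, we consider the Gaussian mechanism. Let $\mathcal N$ be an $(\varepsilon/100)$-net of the ball with at most $(300r/\varepsilon)^d$ points, and let $K:=\lceil b+r\rceil$. Let $\mathcal H_k$ consist of the zero function and the softmax networks

$$h(y)=\frac{\sum_js_j\exp(t_j\cdot y-|t_j|^2/2-c_j)}{\sum_j\exp(t_j\cdot y-|t_j|^2/2-c_j)}$$

with at most $k$ hidden units, where $s_j\in\{\pm1\}$, $t_j\in\mathcal N$ and $c_j\in\{0,\dots,K\}$. Following [1], we consider the estimator

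$$\mathrm{mmse}_{k,n}:=\min_{h\in\mathcal H_k}\frac1n\sum_{i=1}^n(S_i-h(Y_i))^2.$$

**Theorem 2.** *Let $C$ exceed a numeric constant and let $e^{-C}\le\varepsilon\le1/2$. There are*

$$k=e^{C+2\sqrt{Cb}+O(C^{3/4})},\qquad n=d\,e^{(\sqrt C+\sqrt b)^2+O(C^{3/4})},$$

*such that accepting when $\mathrm{mmse}_{k,n}>1-\varepsilon/4$ is a black-box $(\mathcal L_2,\varepsilon)$-audit. Moreover, it accepts with probability at least $2/3$ whenever $\mathcal L_2(S|Y)\le\varepsilon/32$.*

The proof relies on a tail bound for the information density $\imath(t,y):=\log(\varphi(y-t)/p(y))$, where $p$ is the density of $Y$. Let $r_1:=r+\sqrt r$.

**Lemma 1.** *Let $r\ge1$ and let $T$ be finitely supported. There exist $C_1=C+O(r^{3/2})$, depending only on $r$, and a function $m\ge0$ such that, for all $u\ge0$ and all $t$ in the support,*

$$\mathbb P(m(T)>u)\le e^{-u},\qquad\mathbb P\big(\imath(t,t+Z)>C_1+m(t)+r_1u\big)\le e^{-u^2/2}.\tag{7}$$

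*Proof.* We first find one point $t$ that satisfies the second inequality with $m(t)=0$. The function

$$F_t(z):=\imath(t,t+z)=-\log\mathbb E\,e^{z\cdot(T-t)-|T-t|^2/2}$$

is concave, with gradient $t-\mathbb E[T|Y=t+z]$. Hence $\mathbb E|\nabla F_T(Z)|^2\le r^2$. With $\delta:=1/(3r+3)$, Markov's inequality gives $\mathbb P(|\nabla F_T(Z)|\le r_1)\ge3\delta$.

Furthermore, $F_T(Z)=|T|^2/2+T\cdot Z+\log(\varphi(Y)/p(Y))$. By a Gaussian tail bound and Markov's inequality, this exceeds

$$C_0:=C+r\sqrt{2\log(1/\delta)}+\log(1/\delta)$$

with probability at most $2\delta$. So, for some $t$, the set $G:=\{F_t\le C_0,\ |\nabla F_t|\le r_1\}$ has Gaussian measure at least $\delta$.

By concavity, $F_t(z)\le C_0+r_1\,\mathrm{dist}(z,G)$. By Gaussian concentration, $\mathrm{dist}(Z,G)$ exceeds $\sqrt{2\log(1/\delta)}+u$ with probability at most $e^{-u^2/2}$. The claim follows with $C_1:=C_0+r_1\sqrt{2\log(1/\delta)}$.

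Now order the support as $t_1,t_2,\dots$, where $t_j$ is such a point for the law of $T$ conditioned on $T\notin\{t_1,\dots,t_{j-1}\}$. Let $e^{-m(t_j)}$ be the probability of this conditioning event. The first inequality in (7) is then immediate. The second holds because $p$ is at least $e^{-m(t_j)}$ times the conditional output density. $\square$

*Proof of Theorem 2.* We first show that, for every law of $(S,T)$, some $h\in\mathcal H_k$ satisfies

$$\mathbb E(h(Y)-\eta(Y))^2\le\varepsilon/2.\tag{8}$$

The left side is the excess risk of $h$. Rounding $T$ to $\mathcal N$ changes the law of $(S,Y)$ by at most $\varepsilon/200$ in total variation, so it changes the excess risk by at most $\varepsilon/25$. It therefore suffices to attain $\varepsilon/4$ when $T\in\mathcal N$.

Let $v:=\sqrt{2b}+\sqrt r\le r_1$, $M:=e^{C_1+r_1v}$ and $c(t):=\min(K,\lceil m(t)\rceil)$. Take $N_{s,t}$ copies of the unit $(s,t,c(t))$, where the $N_{s,t}$ are independent Poisson variables with means $Me^{c(t)}\mathbb P(S=s,T=t)$. By (7), the expected number of units is at most $M(1+eK)$.

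Fix $y$ and let $a_t:=e^{\imath(t,y)-c(t)}/M$. The resulting network is $h=X_1/X_2$, with $0/0=0$, where

$$X_1:=\sum_{s,t}s\,a_tN_{s,t},\qquad X_2:=\sum_{s,t}a_tN_{s,t}.$$

Since $a_t\,\mathbb EN_{s,t}=\mathbb P(s,t\,|\,y)$, these sums have means $\eta(y)$ and $1$. From $\eta-h=(\eta-X_1)+h(X_2-1)$ and $|\eta-h|\le2$, we obtain

$$(\eta-h)^2\le4\sum_{i=1}^2\min(1,|X_i-\mathbb EX_i|)^2.$$

Bound the terms with $a_t\le1$ by their variance and the remaining terms by their first absolute moment. This gives $\mathbb E\min(1,|X_i-\mathbb EX_i|)^2\le4\,\mathbb E[\min(1,a_T)|Y=y]$. Averaged over the network, the excess risk is thus at most

$$32\,\mathbb E\min\big(1,e^{\imath(T,Y)-c(T)}/M\big).$$

Let $U:=(\imath(T,Y)-C_1-m(T))/r_1$. If $m(T)\le K$, the minimum above is at most $\min(1,e^{v(U-v)})$. By (7), its expectation is therefore at most

$$e^{-K}+\int_{-\infty}^vve^{v(u-v)}\,\mathbb P(U>u)\,du\le e^{-K}+(1+2v)e^{-v^2/2}=O(\varepsilon re^{-r/2}).$$

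Markov's inequality, applied to the excess risk and to the number of units, proves (8) with $k=\lceil3M(1+eK)\rceil$.

Next, let $G_n(h):=\frac1n\sum_i(2S_ih(Y_i)-h(Y_i)^2)$, so that $1-\mathrm{mmse}_{k,n}=\max_hG_n(h)$. Suppose that $\mathcal L_2\ge\varepsilon$. For the network in (8), $G_n(h)$ has mean at least $\mathcal L_2/2$ and variance at most $9\,\mathbb Eh^2/n\le27\mathcal L_2/n$. By Chebyshev's inequality, the audit accepts with probability at most $432/(n\varepsilon)$.

Suppose instead that $\mathcal L_2\le\varepsilon/32$. For every $h$, Hoeffding's lemma gives

$$\mathbb E\big[e^{(2Sh-h^2)/4}\,\big|\,Y\big]\le e^{\eta h/2-h^2/8}\le e^{\eta^2/2}\le1+\eta^2.$$

Hence, the audit rejects with probability at most $|\mathcal H_k|e^{-n\varepsilon/32}$. Since $\log|\mathcal H_k|=O(kdC)$, it suffices to take $n=O(kdC/\varepsilon)$. $\square$

## V. A Matching Lower Bound for Black-Box Audits

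The next theorem shows that no black-box audit improves on the exponent of the neural network.

**Theorem 3.** *Suppose that $C\to\infty$, $C=o(d)$ and $\log d=o(C)$. Uniformly over $e^{-C}\le\varepsilon\le1/2$,*

$$\log n_2^{\rm b}(\varepsilon)=(1+o(1))\big(\sqrt C+\sqrt{\log(1/\varepsilon)}\big)^2.\tag{9}$$

By (1), (6) and (9), we have $n_p^{\rm w}\le(n_p^{\rm b})^{2/3+o(1)}$ throughout this range, for both measures of leakage.

The upper bound in (9) is Theorem 2. For the lower bound, we plant a random labeled codebook in the uniform distribution on a hypercube and cancel its low-order moments. We then treat separately the releases that would identify their codeword and the remaining ones.

### A. Parameters and Moment Estimates

Passing to a subsequence, assume that $b/C\to\beta\in[0,1]$. Fix $0<R<1+2\sqrt\beta$ and $0<\delta<1$, and set

$$\rho:=\frac r{\sqrt d},\qquad N:=\lceil e^{RC}\rceil,\qquad\ell:=\Big\lfloor\frac{0.8\log N}{\log(d/C)}\Big\rfloor.$$

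We write $F\lesssim G$ for $F\le Ge^{o(C)}$. The hypotheses give $d\lesssim1$, $d\rho^4=o(C)$, $\ell\to\infty$, $\ell=o(C)$ and $\log(C/\ell)=o(\log(d/C))$. Using $\binom dj\le(ed/j)^j$ and $\sum_{j\le\ell}\binom dj\le(ed/\ell)^\ell$, we obtain, for every fixed $c>0$,

$$\sum_{j\le\ell}\binom dj\lesssim N^{0.8},\qquad\sum_{j>\ell}\binom dj(c\rho^4)^j\lesssim N^{-0.8}.\tag{10}$$

Let $T=\rho x$ with $x\in\{\pm1\}^d$, and let $Q$ be the law of $z=(s,y)$ when $(s,x)$ is uniform. Relative to its law under $Q$, the density of $y$ given $x$ is

$$L(x,y)=\prod_{a=1}^d(1+x_a\tau_a),\qquad\tau_a:=\tanh(\rho y_a).$$

Under $Q$, the $\tau_a$ are i.i.d. and symmetric, with $\mathbb E\tau_a^2=\rho^2+O(\rho^4)$ and $\mathbb E\tau_a^4=O(\rho^4)$. Let $L_\ell$ be the part of $L$ of degree at most $\ell$ in $x$, and define

$$B:=L\,\mathbb 1\{L>CN\},\qquad\bar B(y):=\mathbb E_xB(x,y)\le1,\qquad q:=\mathbb E_QB(x,y).$$

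By symmetry, $q$ does not depend on $x$.

For each real $\alpha$, a Taylor expansion in $\rho$ gives $\log\mathbb E_QL^\alpha=(\alpha(\alpha-1)+o(1))C$. The Gärtner–Ellis theorem [18] then yields

$$q=e^{-(R-1)_+^2C/4+o(C)},\quad\text{and}\quad q\to1\ \text{ if }R<1.\tag{11}$$

From now on, $\alpha:=\max(1,(1+R)/2)\in[1,2]$. With this choice,

$$B\le(CN)^{1-\alpha}L^\alpha,\qquad N^{1-\alpha}e^{\alpha(\alpha-1)C}\lesssim q,\qquad\mathbb E_Q(L-B)^2\lesssim Nq,\tag{12}$$

where the last bound uses $(L-B)^2\le(CN)^{2-\alpha}L^\alpha$. Also, $N^{-0.4}\lesssim q$ because $R<3$.

**Lemma 2.** *Let $x,x',x''$ be uniform and $y\sim Q$, all independent, and let $L,L',L''$ be the corresponding values of $L$. Let $\Phi:=(1+|L_\ell(x,y)|)(1+|L_\ell(x',y)|)$. For fixed $k$ and $\alpha_1,\alpha_2,\alpha_3\ge0$,*

$$\big\|\mathbb E[\Phi\,L^{\alpha_1}(L')^{\alpha_2}(L'')^{\alpha_3}\mid x,x']\big\|_k\lesssim e^{C\sum_i\alpha_i(\alpha_i-1)}.$$

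*Proof.* Without $\Phi$, the conditional expectation equals $\prod_a(\mu+\nu x_ax_a')$, where

$$\mu=1+\frac{\rho^2}2\sum_i\alpha_i(\alpha_i-1)+O(\rho^4),\qquad\nu=O(\rho^2).$$

Its $k$-norm is $\mu^de^{O(d\rho^4)}$, as required.

Next, for even $k$ and complex $\lambda$ with $|\lambda|=\zeta<1$, we have $\|\prod_a(1+\lambda x_a\tau_a)\|_k\le e^{c_k\zeta^2C}$, since the first-order terms have mean zero. Cauchy's formula gives $\|L_\ell\|_k\le(\ell+1)\zeta^{-\ell}e^{c_k\zeta^2C}$. As $\ell=o(C)$ and $\zeta$ is arbitrary,

$$\|L_\ell\|_k\lesssim1\quad\text{for every fixed }k.\tag{13}$$

To include $\Phi$, apply Hölder's inequality with each $\alpha_i$ replaced by $(1+\theta)\alpha_i$, use (13), and let $\theta\downarrow0$. $\square$

### B. A Distribution with Hidden Leakage

Let $w:=3/4$. Draw independent uniform codewords $\xi_j=(s_j,x^j)\in\{\pm1\}^{d+1}$ for $1\le j\le N$, and define

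$$\psi(s,x):=1-\frac wN\sum_j(1+ss_j)\sum_{|I|\le\ell}x^j_Ix_I.$$

The $j$-th summand has mean one. By (10), its absolute value and its second moment are $\lesssim N^{0.8}$. Bernstein's inequality and a union bound over the $2^{d+1}$ points show that the event $\mathcal E:=\{1/5\le\psi\le1\text{ everywhere}\}$ has probability $1-o(1)$.

On $\mathcal E$, let $P$ be the law of $(s,x)$ obtained by adding atoms of mass $w/N$ at the codewords to the measure with density $\psi$ relative to the uniform law. It is a probability distribution under which $s$ is uniform. The density of $z$ relative to $Q$ is

$$1+\frac wN\sum_jH_{\xi_j}(z),\qquad H_\xi(z):=(1+ss_\xi)(L-L_\ell)(x_\xi,y).\tag{14}$$

Equivalently, it is $\frac wN\sum_j(1+ss_j)L(x^j,y)$ plus the background term $\mathbb E_x[\psi(s,x)L(x,y)]\in[1/5,1]$.

**Lemma 3.** *With probability $1-o(1)$, the event $\mathcal E$ holds and $\mathcal L_2(S|Y)\ge\varepsilon$ under $P$.*

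*Proof.* If $B(x^j,y)>0$, the density (14) is at least $C$ at $(s_j,y)$. At $(-s_j,y)$ it is at most $V_j(y):=1+\frac2N\sum_{i\ne j}L(x^i,y)$. Thus $1-\eta(y)^2\le4V_j(y)/C$. The density of $y$ is at least $\frac wN\sum_jB(x^j,y)$, so

$$\mathcal L_2\ge w\Big(q-\frac4{CN}\sum_j\mathbb E_Q[B(x^j,y)V_j(y)]\Big).$$

Each summand has mean at most $3q$ over the codebook. By Markov's inequality, $\mathcal L_2\ge2q/3$ with probability $1-o(1)$. If $\beta>0$, then $q/\varepsilon\to\infty$ by (11). If $\beta=0$, then $R<1$ and $2q/3\to2/3$, while $\varepsilon\le1/2$. $\square$

### C. Indistinguishability

Let the sample size be Poisson with mean $n:=N^{1-\delta}/q$. Define

$$u_\xi(z):=(1+ss_\xi)B(x_\xi,y)+\frac q5,\qquad\bar u:=\mathbb E_\xi u_\xi=\bar B+\frac q5,\qquad a_\xi:=H_\xi-u_\xi+\bar u.$$

Then $\int u_\xi\,dQ=q_1:=6q/5$, $\mathbb E_\xi a_\xi=0$ and $1-w\bar u\ge1/10$. The density (14) splits as

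$$\frac wN\sum_ju_{\xi_j}+\Big[1-w\bar u+\frac wN\sum_ja_{\xi_j}\Big].\tag{15}$$

On $\mathcal E$, the bracket is at least $1/5-wq/5>0$.

Given the codebook, the sample is therefore a union of independent Poisson processes. These are the *clusters* $\Gamma_j$, with intensities $(nw/N)u_{\xi_j}Q$, and a *remainder* $\Pi$, whose intensity is $nQ$ times the bracket. Off $\mathcal E$, we define the clusters in the same way and let $\Pi$ be empty. Under $Q$, the sample is a union of independent Poisson processes $\Gamma^0$ and $\Pi^0$ with intensities $nw\bar uQ$ and $n(1-w\bar u)Q$.

We use the following form of the second moment method. Restrict a mixture to an event of probability $1-\gamma$, and suppose that the resulting sub-probability density has second moment at most $1+\gamma'$ under the reference law. Its squared $L^2$ distance from one is then at most $\gamma'+2\gamma$. Hence, the total variation distance between the mixture and the reference law is $O(\sqrt{\gamma+\gamma'})$.

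**Lemma 4.** *The total variation distance between the laws of $\bigcup_j\Gamma_j$ and $\Gamma^0$ tends to zero.*

*Proof.* Both sizes are Poisson with mean $0.9N^{1-\delta}$, so we may condition on a common size $m\le N^{1-\delta}$. The points of $\Gamma^0$ have density $\bar u/q_1$. In the union of the clusters, the $i$-th point has density $u_{\xi_{J_i}}/q_1$, where the $J_i$ are i.i.d. uniform indices. With probability $1-o(1)$, no index occurs more than $k:=\lceil1/\delta\rceil$ times. We restrict the mixture to this event.

Let primes denote independent copies. The second moment is the expectation, over restricted $J$ and $J'$, of

$$\prod_{i=1}^m\kappa(\xi_{J_i},\xi'_{J'_i}),\qquad\kappa(\xi,\xi'):=\int\frac{u_\xi u_{\xi'}}{q_1\bar u}\,dQ.$$

The kernel $\kappa$ has mean one in each argument. Since $\bar u\ge q/5$, Lemma 2 and (12) give $\|\kappa\|_k\lesssim1$.

Regard the pairs $(J_i,J_i')$ as the edges of a bipartite multigraph. A vertex of degree one can be integrated out together with its edge. After repeating this step, suppose that $j$ edges remain. Finner's inequality bounds the expectation over the codewords by $\|\kappa\|_k^j$.

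The remaining edges use at most $\lfloor j/2\rfloor$ vertices on each side. For a given set of $j\ge2$ edges and a given side, this has probability at most

$$\binom N{\lfloor j/2\rfloor}\Big(\frac{\lfloor j/2\rfloor}N\Big)^j\le\Big(\frac{ej}{2N}\Big)^{j/2}.$$

The second moment is therefore at most

$$1+\sum_{j\ge2}\binom mj\Big(\frac{ej\|\kappa\|_k}{2N}\Big)^j\le1+\sum_{j\ge2}\Big(\frac{e^2m\|\kappa\|_k}{2N}\Big)^j=1+o(1).\qquad\square$$

**Lemma 5.** *Let $\Gamma:=(\Gamma_1,\dots,\Gamma_N)$. The total variation distance between the law of $\Pi$ given $\Gamma$ and the law of $\Pi^0$ tends to zero in expectation.*

*Proof.* Consider two codebooks $(\xi_j)$ and $(\xi_j')$ in $\mathcal E$. By the exponential formula for Poisson processes, the inner product of their likelihood ratios with respect to $\Pi^0$ is $\exp(\sum_{i,j}\mathcal K(\xi_i,\xi_j'))$, where

$$\mathcal K(\xi,\xi'):=\frac{nw^2}{N^2}\int\frac{a_\xi a_{\xi'}}{1-w\bar u}\,dQ.$$

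This kernel has mean zero in each argument and is invariant under simultaneous sign changes of $\xi$ and $\xi'$.

*Step 1: Size of the kernel.* We claim that, for independent uniform arguments and every fixed $k$,

$$\sup|\mathcal K|\lesssim N^{-\delta},\qquad\|\mathcal K\|_k\lesssim N^{-1-\delta}.\tag{16}$$

Since $a_\xi=(1+ss_\xi)(L-B-L_\ell)+\bar B$, (12), (13) and symmetry give $\int a_\xi^2\,dQ\lesssim Nq$. This proves the first bound.

For the second, note that

$$\int H_\xi H_{\xi'}\,dQ=(1+s_\xi s_{\xi'})\sum_{|I|>\ell}(\mathbb E\tau_1^2)^{|I|}x_Ix_I'.$$

By Bonami's inequality and (10), this has $k$-norm $\lesssim N^{-0.4}\lesssim q$. Moreover, $|a_\xi a_{\xi'}/(1-w\bar u)-H_\xi H_{\xi'}|$ is at most a numeric constant times

$$\Phi\big[B(1+L')+B'(1+L)+(\bar B+q)(1+L)(1+L')\big].$$

By (12) and Lemma 2, the $Q$-integral of this expression also has $k$-norm $\lesssim q$. Here $x''$ accounts for $\bar B$. Since $nq/N^2=N^{-1-\delta}$, (16) follows.

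*Step 2: Effect of conditioning.* Given $\Gamma$, the codewords are independent, with posterior laws $\pi_j$. Let $(\xi'_j)$ be a conditionally independent copy of the codebook. The triples $(\xi_j,\Gamma_j,\xi_j')$ are then i.i.d. We claim that

$$\mathbb E\,\mathcal K(\xi_i,\xi'_j)^2=O(N^{-2-\delta})\quad\text{for all }i,j.\tag{17}$$

For $i\ne j$, this follows from (16).

For $i=j$, the density of $\pi_j$ relative to the uniform law, evaluated at $\xi_j$, is at most $\prod_{z\in\Gamma_j}5u_{\xi_j}(z)/q$. The size of $\Gamma_j$ is Poisson with mean at most $N^{-\delta}$, so it exceeds $3/\delta$ with probability at most $N^{-3}$. Given any smaller size, the product has mean $N^{O(1)}$, because $\mathbb E_QL^2$ and $1/q$ are $N^{O(1)}$. Hence, for some constant $A'$, the posterior density at $\xi_j$ exceeds $N^{A'}$ with probability $O(N^{-3})$. The same holds at $\xi_j'$.

Let $\mathcal B:=\{|\mathcal K|>N^{-1-\delta/2}\}$. By (16), the uniform probability of $\mathcal B$ decays faster than any power of $N$. Therefore,

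$$\mathbb P\big((\xi_j,\xi_j')\in\mathcal B\big)\le O(N^{-3})+N^{2A'}\,\mathbb P_{\rm unif}(\mathcal B)=O(N^{-3}).$$

Since eventually $|\mathcal K|\le1$, (17) follows.

*Step 3: Truncated second moment.* Define

$$F(\xi):=\sum_j\mathcal K(\xi,\xi_j'),\qquad\Sigma:=\sum_i\int(F+F^2)\,d\pi_i.$$

Let $\mathcal G$ be the event, depending on $\Gamma$ and $(\xi'_j)$, that this codebook lies in $\mathcal E$, that $\sup|F|\le1$, and that $\Sigma\le N^{-\delta/4}$.

For fixed $\xi$, $F(\xi)$ is a sum of independent centered terms. By (16) and invariance, they are bounded by $N^{-\delta/2}$ and have total variance at most $1/N$. Bernstein's inequality and a union bound give $\sup|F|\le1$ with probability $1-o(1)$.

The terms $\mathcal K(\xi_i,\xi_j')$ with $i\ne j$ are centered, and they are orthogonal for distinct pairs $\{i,j\}$. For fixed $i$, all $N$ terms of $F(\xi_i)$ are orthogonal. Bounding the diagonal terms of $\sum_iF(\xi_i)$ individually, we obtain from (17)

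$$\mathbb E\Big|\sum_iF(\xi_i)\Big|=O(N^{-\delta/2}),\qquad\mathbb E\sum_iF(\xi_i)^2=O(N^{-\delta}).$$

By Jensen's inequality, $\mathbb E|\Sigma|=O(N^{-\delta/2})$. It follows that $\mathbb P(\mathcal G)\to1$.

Given $\Gamma$, restrict the mixture over codebooks to $\mathcal G$. Since $e^x\le1+x+x^2$ for $|x|\le1$, its second moment is at most

$$\mathbb E\Big[\mathbb 1_{\mathcal G}\prod_i\int e^F\,d\pi_i\ \Big|\ \Gamma\Big]\le\mathbb E[\mathbb 1_{\mathcal G}\,e^\Sigma\mid\Gamma]\le e^{N^{-\delta/4}}.$$

The lemma follows by averaging the second moment bound over $\Gamma$. $\square$

*Proof of Theorem 3.* By Lemmas 4 and 5, the Poisson sample from the random law $P$ is within $o(1)$ in total variation of the Poisson sample from $Q$. An audit using at most $n/2$ samples could be run on either with probability $1-o(1)$. It would accept under $Q$ with probability at least $2/3-o(1)$. By Lemma 3, it would accept under $P$ with probability at most $1/3+o(1)$, a contradiction. Thus, by (11),

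$$\liminf\frac{\log n_2^{\rm b}(\varepsilon)}C\ge(1-\delta)R+\frac{(R-1)_+^2}4.$$

Letting $\delta\downarrow0$ and $R\uparrow1+2\sqrt\beta$ gives $(1+\sqrt\beta)^2$, which matches Theorem 2. $\square$

Observe that, for fixed $\varepsilon$, (8) and Hoeffding's inequality show that $e^{C+o(C)}$ samples suffice to train an attack whose risk is within $\varepsilon$ of the MMSE. In the large noise regime, certifying from the release that there is no leakage is therefore as costly as learning a near-optimal attack.

### D. The Small Noise Regime

Finally, we show that the gap between the two forms of access closes when the noise is small.

**Proposition 2.** *Fix a sufficiently small $\varepsilon$ and let $r^2/d\to\infty$. For $p\in\{1,2\}$, both $\log n_p^{\rm w}(\varepsilon)$ and $\log n_p^{\rm b}(\varepsilon)$ equal $(2/3+o(1))\,\frac d2\log(r^2/d)$.*

*Proof.* The ball contains $M\ge(r/(4\sqrt d))^d$ points at mutual distance at least $4\sqrt d$, and for such a code $P_c(M)\ge3/4$. The lower bounds follow from (1) and (2).

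For the upper bounds, suppose that $\mathcal L_1(S|Y)\ge\varepsilon$. Let $\varphi_\lambda$ be the Gaussian kernel with complex variance $\lambda$, so that $\|\varphi_\lambda\|_1=(|\lambda|/\mathrm{Re}\,\lambda)^{d/2}$. The $L^1$-valued holomorphic function $\lambda^{-d/2}f*\varphi_\lambda$ has norm at most $2^{d/2}$ on the strip $1/2\le\mathrm{Re}\,\lambda\le3$. On the line $\mathrm{Re}\,\lambda=3$, its norm is at most $\|f*\varphi_2\|_1$, since $\varphi_\lambda=\varphi_2*\varphi_{\lambda-2}$. The three-lines theorem at $\lambda=1$ gives

$$\mathcal L_1(S\,|\,Y+Z')=\|f*\varphi_2\|_1\ge4^{-d}\varepsilon^5=:2\varepsilon',$$

where $Z'$ is an independent standard Gaussian vector.

Let $\tilde Y$ be the projection of $Y$ onto a ball of radius $r'=r+O(\sqrt d)$, chosen so that $\mathbb P(\tilde Y\ne Y)\le\varepsilon'/2$. Then $\mathcal L_1(S|\tilde Y+Z')\ge\varepsilon'$. A black-box auditor can thus apply Theorem 1 at level $\varepsilon'=e^{-O(d)}$, treating $\tilde Y$ as the features. For this second mechanism,

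$$MP_c(M)\le\int\sup_{|t|\le r'}\varphi(y-t)\,dy\le(2e\,r'^2/d)^{d/2},$$

because $(|y|-r')_+^2\ge d|y|^2/(2r'^2)-d$. Hence $\Psi(\varepsilon'/4)\le(r^2/d)^{d/3}e^{O(d)}$, and the result follows. $\square$

## VI. Conclusion

We showed that the cost of a distribution-free privacy certificate is determined by the coding properties of the mechanism. With access to the features, a mechanism of total capacity $\mathsf C$ requires about $e^{2\mathsf C/3}$ samples. With access only to a release under large Gaussian noise, about $e^{\mathsf C}$ samples are needed. In that setting, a neural network estimator has the optimal exponent at every leakage level down to $e^{-C}$.

Two questions remain open. The first is the black-box exponent at a fixed signal-to-noise ratio per coordinate, between the regimes of Theorem 3 and Proposition 2. The second is the white-box exponent when the audit must also accept dependent features whose release leaks very little.

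## References

[1] M. Diaz, P. Kairouz, J. Liao, and L. Sankar, "Neural network-based estimation of the MMSE," in *Proc. IEEE ISIT*, 2021.

[2] M. Diaz, P. Kairouz, and L. Sankar, "Lower bounds for the MMSE via neural network estimation and their applications to privacy," arXiv:2108.12851.

[3] M. Welfert, N. Stromberg, M. Diaz, and L. Sankar, "Lower bounds on the MMSE of adversarially inferring sensitive features," arXiv:2505.09004.

[4] T. Batu, L. Fortnow, R. Rubinfeld, W. D. Smith, and P. White, "Testing closeness of discrete distributions," *J. ACM*, vol. 60, 2013.

[5] S.-O. Chan, I. Diakonikolas, G. Valiant, and P. Valiant, "Optimal algorithms for testing closeness of discrete distributions," in *Proc. SODA*, 2014.

[6] Z. Goldfeld, K. Greenewald, Y. Polyanskiy, and J. Weed, "Convergence of smoothed empirical measures with applications to entropy estimation," arXiv:1905.13576.

[7] E. Romanov, T. Bendory, and O. Ordentlich, "On the role of channel capacity in learning Gaussian mixture models," arXiv:2202.07707.

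[8] S. Barman and O. Fawzi, "Algorithmic aspects of optimal channel coding," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[9] P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan, "The communication complexity of correlation," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[10] T. S. Han and S. Verdú, "Approximation theory of output statistics," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[11] M. Ledoux, *The Concentration of Measure Phenomenon*. AMS, 2001.

[12] Y. I. Ingster and I. A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[13] Y. Wu and P. Yang, "Minimax rates of entropy estimation on large alphabets via best polynomial approximation," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[14] R. Latała and K. Oleszkiewicz, "On the best constant in the Khinchin–Kahane inequality," *Studia Math.*, vol. 109, 1994.

[15] H. Finner, "A generalization of Hölder's inequality and some probability inequalities," *Ann. Probab.*, vol. 20, 1992.

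[16] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[17] Y. Polyanskiy and Y. Wu, *Information Theory: From Coding to Learning*. Cambridge University Press, 2025.

[18] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.
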